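# The Price of the Last Few Arms: Tight Memory–Sample Trade-offs for Sliding-window Streaming Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In sliding-window streaming multi-armed bandits (MABs), $n$ arms arrive one at a time, and an algorithm must keep an $\varepsilon$-best arm among the latest $W$. Braverman, Wang, Wang and Zhou showed that $3/\varepsilon$ stored arms and $O(n\varepsilon^{-2}\log n)$ pulls suffice to be correct at all times. We determine how far this memory can be reduced, and at what cost.

Write the memory as $1/\varepsilon-1+r$ arms. For a wide range of window sizes, the sample complexity is finite exactly when $r>0$, and up to $r=\Theta(1/\varepsilon)$ it equals $\Theta\big(\frac{\lceil r\rceil}{r^2\varepsilon^3}\,n\log n\big)$. In particular, a memory of $\lceil1/\varepsilon\rceil$ arms costs $\Theta(n\varepsilon^{-3}\log n)$ pulls. If the stream may react to the number of pulls made so far, the complexity rises to $\Theta\big(\frac1{r^2\varepsilon^4}\,n\log n\big)$. Streaming MABs without a window have no such trade-off, since one stored arm already gives the optimal sample complexity there.

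## 1 Introduction

A basic task in stochastic multi-armed bandits is to find an arm whose mean is within $\varepsilon$ of the highest. With $n$ arms and failure probability $\delta$, this takes $\Theta(n\varepsilon^{-2}\log(1/\delta))$ pulls [EMM06, MT04]. In the streaming model [AW20], arms arrive in sequence and an arm that is not stored is lost. This restriction turns out to be free: the same number of pulls suffices with a single stored arm [JHTX21].

Braverman, Wang, Wang and Zhou [BWWZ26] recently added a sliding window, so that each arm expires $W$ steps after it arrives. They distinguish *weak* $\varepsilon$-exploration (correctness at each fixed time) from *strong* $\varepsilon$-exploration (correctness at all times at once). Their algorithm stores $3/\varepsilon$ arms. It makes $O(n\varepsilon^{-2}\log(W/\delta))$ pulls for the weak task and $O(n\varepsilon^{-2}\log(n/\delta))$ for the strong one. They also give streams that require memory of order $1/\varepsilon$, and a strong-exploration lower bound of $\Omega(n\varepsilon^{-2}\log n)$ pulls for $W\le n^{0.99}$ at any memory size.

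These lower bounds treat the two resources separately, which leaves the following question.

> What is the least memory that allows $\varepsilon$-exploration in a sliding window, and can it be reached without paying in samples?

**Redundancy.** For an algorithm that stores $m$ arms, we call the real number
$$r=m+1-1/\varepsilon$$
its *redundancy*. Our bounds are expressed through
$$\Phi=\frac{\lceil r\rceil}{r^2\varepsilon^3}\qquad\text{and}\qquad\Psi=\frac1{r^2\varepsilon^4}.$$
Both have order $\varepsilon^{-2}$ when $r=\Theta(1/\varepsilon)$, so the range of interest is $0<r\le1/(200\varepsilon)$.

### 1.1 Our contributions

**Oblivious streams.** Our main result is a tight trade-off in the model of [BWWZ26].

> **Result 1** (Informal statement of Theorems 1–3 and Corollary 3.2). Let $2/\varepsilon\le W\le n^{0.99}$, with $n$ large.
> - Strong $\varepsilon$-exploration has finite sample complexity if and only if $r>0$. For $0<r\le1/(200\varepsilon)$, the complexity is $\Theta(n\Phi\log(n/\delta))$.
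> - In the same range of $r$, weak $\varepsilon$-exploration with $\delta\le\varepsilon^2$ has sample complexity $\Theta(n\Phi\log(1/\delta))$.

Thus, for $r\ge1$ and constant $\delta$, optimal strong exploration satisfies
$$\text{samples}\times\text{redundancy}=\Theta(n\varepsilon^{-3}\log n).$$
The constant $3$ in the memory bound of [BWWZ26] can be lowered to $1+\gamma$, and for $\gamma\ge\varepsilon$ the price is a factor $\Theta(1/\gamma)$ in samples.

Small memory also changes the dependence on the confidence. With $\lceil1/\varepsilon\rceil$ arms and $\varepsilon\le\delta\le10^{-5}$, weak exploration needs $\Omega(n/(\delta\varepsilon^2))$ pulls. This is tight up to a factor $\log(1/\varepsilon)$ (Corollary 4.1).

**Adaptive streams.** Retuning the algorithm of [BWWZ26] to redundancy $r$ means estimating every mean to accuracy $\Theta(r\varepsilon^2)$, which gives the larger rate $\Psi$. We show that this rate is unavoidable once the stream can observe how much the algorithm samples.

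> **Result 2** (Informal statement of Theorems 2 and 4). Let $5/\varepsilon^2\le W\le n^{1/3}$. Against an adversary who sees only the number of pulls in each past step, strong $\varepsilon$-exploration has sample complexity $\Theta(n\Psi\log(n/\delta))$.

| Memory | Oblivious stream | Adaptive stream |
|---|---|---|
| $r\le0$ | infinite | infinite |
| $0<r\le1$ | $\Theta(r^{-2}\varepsilon^{-3})$ | $\Theta(r^{-2}\varepsilon^{-4})$ |
| $m=\lceil1/\varepsilon\rceil$ | $\Theta(\varepsilon^{-3})$ | $\Theta(\varepsilon^{-4})$ |
| $1\le r\le1/(200\varepsilon)$ | $\Theta(r^{-1}\varepsilon^{-3})$ | $\Theta(r^{-2}\varepsilon^{-4})$ |
| $m=3/\varepsilon$ [BWWZ26] | $\Theta(\varepsilon^{-2})$ | not studied there |

*Table 1: Sample complexity of strong $\varepsilon$-exploration at constant $\delta$, in units of $n\log n$.*

The lower bounds use Bernoulli arms, and they allow pulls of stored arms and unlimited storage of statistics. The algorithms pull only the arriving arm.

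**Our techniques.** Like [BWWZ26], we start from a staircase of decreasing means. Ours has $\lceil r\rceil$ more arms than fit in memory. An arm may be discarded only if the step below it has height at most $\varepsilon$, and we make every step height differ from $\varepsilon$ by only $O(r\varepsilon^2)$. A sparse random perturbation shows that each discard requires its own test at that precision. The short steps are placed near mean $1/2$, because low variance would make the tests cheap near $0$ or $1$.

The adaptive adversary replaces each arm of the staircase by a plateau that is too long to store. It offers a short step exactly when the algorithm has failed to measure the plateau above it.

The algorithms keep the buckets of [BWWZ26], shift them randomly, and sample an arm only until its bucket is clear. Randomly shifted rounding is used in replicable statistics [ILPS22]. In that area, Hopkins et al. [HIKLY24] used sequential tests against a random threshold to reduce a quadratic overhead to a linear one, and our saving has the same source. Our weak algorithm also demands more evidence to replace an older arm, an idea from [AW20, JHTX21].

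**Additional related work.** Trade-offs for streaming MABs without a window are known for regret [HYZ25] and for multi-pass exact identification [AW23]. Sliding windows originate in [DGIM02]; see [BEFK16] for additive approximation of sums and [BGWWZ26] for the experts problem. Adaptively chosen streams are studied in [BJWY20]. To our knowledge, no memory-dependent sample lower bound was known for sliding-window $\varepsilon$-exploration.

## 2 Problem Definition and Preliminaries

**Definition 1** (Sliding-window streaming MABs [BWWZ26]). Each arm $i\in[n]$ has a reward distribution on $[0,1]$ with mean $\mu_i$. Step $t$ proceeds as follows.

1. Arm $t$ arrives, and arm $t-W$ is deleted if it is stored.
2. The algorithm pulls *accessible* arms, meaning the arriving arm and the stored ones, as often as it wishes.
3. It outputs an accessible arm.
4. It keeps a set $M_t$ of at most $m$ accessible arms. All other arms are lost.

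The requirement that the output be accessible is also used in Theorem 1 of [BWWZ26].

**Definition 2** (Adversaries and sample complexity). An *oblivious* adversary fixes the stream in advance. An *adaptive* adversary chooses the distribution of arm $t$ after seeing the number of pulls in each earlier step. The *sample complexity* against a class of adversaries is the supremum, over that class, of the expected total number of pulls.

**Problem 1** ($\varepsilon$-exploration). The output at time $t$ is *correct* if its mean is at least $\max_{t-W<i\le t}\mu_i-\varepsilon$. Against every adversary in the given class:

- *weak* exploration requires, for each fixed $t$, a correct output with probability at least $1-\delta$;
- *strong* exploration requires all outputs to be correct with probability at least $1-\delta$.

Except in Corollary 3.2, where $r\le0$, we assume
$$\varepsilon<1/100,\qquad 0<r\le1/(200\varepsilon),\qquad\delta\le1/2.$$
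In lower bounds we may assume finite sample complexity, so every step ends almost surely.

The *deadline* of arm $i$ is the time $i+W-1$, when it is the oldest arm in the window. A *zero arm* always returns $0$. For an integer $k>100$, let $Q_k=\{\lfloor k/4\rfloor+1,\dots,\lfloor k/4\rfloor+\lceil k/2\rceil\}$. Then
$$|Q_k|\ge k/2,\qquad 0.25\le\frac{k+1-j}{k}\le0.76\quad\text{for all }j\in Q_k.\tag{1}$$

An algorithm for streams of length $2W$ is *$\delta'$-block-correct* if, against every adversary in the class, its outputs at times $W,\dots,2W$ are all correct with probability at least $1-\delta'$. The next lemma plays the role of the direct-sum step in [BWWZ26]. It is proved in Appendix A.

**Lemma 2.1.** *Fix $m$ and either class of adversaries. Let $n\ge2W$, $K=\lfloor n/(2W)\rfloor$ and $\delta'=4\delta/K$, so that $\delta'\le16\delta W/n$. If every $\delta'$-block-correct algorithm makes at least $C$ expected pulls against some adversary, then strong exploration has sample complexity at least $KC/4$.*

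## 3 A Memory–Sample Lower Bound for $\varepsilon$-Exploration

**Theorem 1.** *Let $W\ge2/\varepsilon$. Against oblivious adversaries, an algorithm with redundancy $r$ has sample complexity*

*(a) $\Omega\big(n\Phi\log\frac{\lceil r\rceil\varepsilon}{\delta}\big)$ for weak exploration, if $n\ge2W$ and $\delta\le\lceil r\rceil\varepsilon/100$;*

*(b) $\Omega\big(n\Phi\log\frac n{\delta W}\big)$ for strong exploration, if $n\ge800W$.*

**The staircase.** Put $q=\lceil r\rceil$, $k=m+q$, $\lambda=\varepsilon-1/k$ and $Q=Q_k$. Since $k-1/\varepsilon=r+q-1\in[r,2r]$,
$$100<k\le1.01/\varepsilon,\qquad0<\lambda\le2r\varepsilon^2,\qquad k\lambda\le1/100.$$
For $j\in[k]$, define the step heights
$$g_j=\begin{cases}\varepsilon-3\lambda=1/k-2\lambda,&j\in Q,\\ \varepsilon+\lambda=1/k+2\lambda,&j\notin Q.\end{cases}$$
Let $x_j=g_j+\dots+g_k$ and $x_{k+1}=0$. Since $|Q|\ge k/2$, we have $x_1\le1$. Each $x_j$ is within $2k\lambda\le0.02$ of $(k+1-j)/k$. By (1), both $x_j$ and $x_j+4\lambda$ lie in $[0.2,0.8]$ when $j\in Q$.

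Let $A\subseteq[k]$ contain no two consecutive indices. The staircase $S_A$ is a sequence of $k$ Bernoulli arms. Its $j$-th arm has mean $x_j+4\lambda$ if $j\in A\cap Q$, and mean $x_j$ otherwise.

Suppose $S_A$ follows a fixed prefix and ends at time $\tau$. Let $D\subseteq[k]$ index the arms of $S_A$ that are missing from $M_\tau$. Always $|D|\ge q$. The construction has the following property.

> $(\ast)$ If $S_A$ is followed by zero arms and $j\in D\cap A$, then the output at the deadline of the $j$-th arm is incorrect.

Indeed, that arm has mean $x_{j+1}+\varepsilon+\lambda$. All later arms have mean at most $x_{j+1}$, because $j+1\notin A$ and every step height exceeds $4\lambda$. So the arm is the only correct answer at its deadline. The deadline comes after $\tau$, since $W>k$.

Now draw $A$ at random: pick a parity uniformly, and include each index of that parity independently with probability $1/q$. Each index lies in $A$ with probability $1/(2q)$. Write $\Pr_A$ for the law of the run up to time $\tau$ on the prefix followed by $S_A$, and set
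$$p=\mathbb E_A\,{\Pr}_A[D\cap A\ne\emptyset].$$

**Lemma 3.1.** *If $p\le\alpha\le1/100$, then the expected number of pulls during the $k$ steps of $S_\emptyset$ is at least $k\Phi\ln(1/\alpha)/2020$.*

*Proof.* Fix a set $D$ with $d_0$ even and $d_1$ odd elements, where $d_0+d_1\ge q$, and let $z=1-1/q$. The random set $A$ meets $D$ with probability
$$\tfrac12\big[(1-z^{d_0})+(1-z^{d_1})\big]\ge\tfrac12\big(1-z^{d_0+d_1}\big)\ge\tfrac12(1-1/e)\ge0.3.$$
Under $\Pr_\emptyset$ the law of $D$ does not depend on $A$. Hence $p_0:=\mathbb E_A\Pr_\emptyset[D\cap A\ne\emptyset]\ge0.3$.

Let $N_j$ be the expected number of pulls of the $j$-th arm up to time $\tau$ under $\Pr_\emptyset$. For $j\in Q$ we have $\mathrm{kl}(x_j,x_j+4\lambda)\le16\lambda^2/0.16=100\lambda^2$. For each fixed $A$, the change-of-measure inequality (Proposition A.1) gives
$$100\lambda^2\sum_{j\in A}N_j\ \ge\ \mathrm{kl}\big({\Pr}_\emptyset[D\cap A\ne\emptyset],\ {\Pr}_A[D\cap A\ne\emptyset]\big).$$
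Averaging over $A$ and using the joint convexity of $\mathrm{kl}$,
$$\frac{50\lambda^2}{q}\sum_{j=1}^kN_j\ \ge\ \mathrm{kl}(p_0,p)\ \ge\ 0.3\ln\frac1\alpha-\ln2\ \ge\ 0.1\ln\frac1\alpha.$$
Finally, $q/(500\lambda^2)\ge\Phi/(2000\varepsilon)\ge k\Phi/2020$. ∎

*Proof of Theorem 1.* (a) The hard stream consists of $\lfloor(n-W)/k\rfloor$ copies of $S_\emptyset$, followed by zero arms. The copies occupy at least $n/4$ steps.

Fix one copy. Replace it by $S_A$, and replace everything after it by zero arms. All deadlines of $S_A$ lie in $[W,n]$. By $(\ast)$ and weak correctness on this modified stream, $\Pr_A[D\cap A\ne\emptyset]\le|A|\delta$. Therefore
$$p\le\frac{k\delta}{2q}\le\frac{\delta}{q\varepsilon}.$$
Apply Lemma 3.1 with $\alpha=\delta/(q\varepsilon)$ and sum over the copies.

(b) Take $\delta'$ as in Lemma 2.1, so $\delta'\le1/100$. Run the same argument on streams of length $2W$ against a $\delta'$-block-correct algorithm. Now $(\ast)$ gives $p\le\delta'$ directly, so the algorithm makes $\Omega(W\Phi\log(1/\delta'))$ expected pulls. Lemma 2.1 completes the proof. ∎

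**Corollary 3.2.** *Let $W\ge2/\varepsilon$ and $n\ge800W$. If $r\le0$, no algorithm solves strong exploration with finite sample complexity.*

*Proof.* If $r<0$, present the means $1,\frac m{m+1},\dots,\frac1{m+1}$, followed by zero arms. Since $1/(m+1)>\varepsilon$, each of these $m+1$ arms is the only correct answer at its deadline. One of them is missing from $M_{m+1}$, so the algorithm always errs.

If $r=0$, the algorithm also solves the problem for every $\varepsilon'>\varepsilon$, with redundancy $1/\varepsilon-1/\varepsilon'$. The bound of Theorem 1(b) tends to infinity as $\varepsilon'\downarrow\varepsilon$. ∎

## 4 Sliding-Window Algorithms with Small Redundancy

### 4.1 An optimal algorithm for strong $\varepsilon$-exploration

**Theorem 2.** *There is an algorithm with redundancy $r$ that solves strong exploration against both classes of adversaries. It always makes $O(n\Psi\log(n/\delta))$ pulls. On an oblivious stream, it makes $O(n\Phi\log(n/\delta))$ pulls in expectation.*

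The slack $(m+1)\varepsilon-1=r\varepsilon$ is split in two. One half absorbs estimation errors, and the other leaves room to shift the buckets. Set
$$\eta=\frac{r\varepsilon}{8(m+1)},\qquad w=\varepsilon-4\eta,\qquad h=\frac{\varepsilon\min\{r,1\}}2.$$
Draw $U$ uniformly from $[0,h]$, once for the whole stream, and let $\theta_j=jw-U$ for $0\le j\le m+1$. Since $(m+1)w=1+r\varepsilon/2$, we have $\theta_0\le0$ and $\theta_{m+1}\ge1$. Moreover,
$$r\varepsilon^2/9\le\eta<h<w,\qquad\frac1{h\eta}\le18\Phi.\tag2$$

Let $\mathrm{Est}(\rho,\beta)$ be the average of $\lceil\ln(2/\beta)/(2\rho^2)\rceil$ fresh pulls of the arriving arm. Let $\rho_\ell=2^\ell\eta$, and let $L$ be the least integer with $\rho_L\ge h$.

> **Subroutine $\mathrm{Locate}(\beta)$.** For $\ell=L,L-1,\dots,0$:
> 1. Compute $\hat\mu_\ell=\mathrm{Est}(\rho_\ell,\ 2^{-\ell-1}\beta)$.
> 2. If $\ell=0$, or if $\hat\mu_\ell$ is more than $\rho_\ell$ away from each of $\theta_1,\dots,\theta_m$, return $J=|\{j\in[m]:\theta_j\le\hat\mu_\ell\}|$.

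> **Algorithm 1.** Keep buckets $1,\dots,m$, each holding at most one unexpired arm. For each arriving arm:
> 1. Compute $J=\mathrm{Locate}(\delta/n)$.
> 2. If $J\ge1$, put the arm in bucket $J$, replacing its content.
> 3. Output the arm in the highest nonempty bucket. If all buckets are empty, output the arriving arm.

The analysis is in Appendix B.1. For constant $\delta$, the expected bound can be made a worst-case one: run with $\delta/2$, stop pulling after $2/\delta$ times that bound, and apply Markov's inequality.

### 4.2 An algorithm for weak $\varepsilon$-exploration

**Theorem 3.** *There is an algorithm with redundancy $r$ that solves weak exploration on oblivious streams with sample complexity $O\big(n\Phi\log\frac1{\varepsilon\delta}\big)$.*

For $\delta\le\varepsilon^2$, this matches Theorem 1(a) up to a constant factor. To avoid a union bound over the window, the algorithm runs extra checks before it replaces an old arm. Later checks have more lenient thresholds, so a long run of checks rarely ends in rejection.

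Set $\kappa=\delta/(10m)$, $\beta=\kappa/m^6$ and $\beta_\ell=\beta^{2^\ell}$. For $a\ge1$, let $\ell(a)$ be the least $\ell\ge0$ with $\beta_\ell\le\kappa/a^2$.

> **Algorithm 2.** Each bucket also remembers the index of the last arm admitted to it (initially $0$), even after that arm expires. For each arriving arm $i$:
> 1. Compute $J=\mathrm{Locate}(\beta)$. If $J=0$, go to line 5.
> 2. Let the *age* $a$ be $i$ minus the index remembered by bucket $J$. Put $c_\ell=\theta_J-3\eta+2^{1-\ell}\eta$.
> 3. For $\ell=1,\dots,\ell(a)$, run *check* $\ell$: if $\mathrm{Est}(2^{-\ell}\eta,\beta_\ell)<c_\ell+2^{-\ell}\eta$, reject the arm and go to line 5.
> 4. Admit the arm to bucket $J$, replacing its content.
> 5. Output as in Algorithm 1.

Appendix B.2 proves Theorem 3 and the following consequence.

**Corollary 4.1.** *Let $m=\lceil1/\varepsilon\rceil$, $\varepsilon\le\delta\le10^{-5}$ and $2/\varepsilon\le W\le n/2$. The sample complexity of weak exploration on oblivious streams is $\Omega\big(\frac n{\delta\varepsilon^2}\big)$ and $O\big(\frac n{\delta\varepsilon^2}\log\frac1\varepsilon\big)$.*

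## 5 A Lower Bound for Adaptive Streams

Algorithm 1 improves on the rate $\Psi$ because the stream is independent of the shift $U$. The next theorem shows that no algorithm keeps this advantage when its pull counts are visible.

**Theorem 4.** *Let $W\ge5/\varepsilon^2$. Against adaptive adversaries, an algorithm with redundancy $r$ has sample complexity*

*(a) $\Omega(n\Psi\log(1/\delta))$ for weak exploration, if $n\ge2W$ and $\delta\le\varepsilon^4$;*

*(b) $\Omega(n\Psi\log(n/\delta))$ for strong exploration, if $n\ge W^3$.*

The adversary presents $m+1$ descending plateaus of identical arms. After a heavily sampled plateau it descends by slightly more than $\varepsilon$, so an arm of that plateau must be kept. After a lightly sampled plateau in the middle of the range, it descends by slightly less than $\varepsilon$. An arm of that plateau must still be kept, because one of its discarded arms might have been slightly better than the rest. If many plateaus are lightly sampled, all $m+1$ fit into $[0,1]$ and the memory overflows. The proof is in Appendix C.

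## 6 Conclusion and Future Work

In a sliding window, minimum memory and minimum sample complexity cannot be attained together. With one spare arm, the exponent of $1/\varepsilon$ rises from $2$ to $3$ on oblivious streams, and to $4$ on adaptive ones.

Three cases remain open. Our bounds for weak exploration with $\delta>\varepsilon^2$ can differ by a factor $\log(1/\varepsilon)$. The logarithmic factor for strong exploration is not determined when $W$ is close to $n$. Finally, the adaptive lower bound needs windows of length $\Omega(\varepsilon^{-2})$, and shorter windows may have a different trade-off.

## A Technical Preliminaries

Let $\mathrm{kl}(x,y)$ be the relative entropy between Bernoulli distributions with means $x$ and $y$. It is jointly convex, and
$$x\ln\frac1y-\ln2\ \le\ \mathrm{kl}(x,y)\ \le\ \frac{(x-y)^2}{y(1-y)}.$$

**Proposition A.1** ([KCG16, Lemma 1]). *Let $\nu,\nu'$ be bandit instances whose corresponding arms are mutually absolutely continuous. Run any sampling strategy up to an almost surely finite stopping time, and let $T_i$ count the pulls of arm $i$. For every event $E$ determined by that time,*
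$$\sum_i\mathbb E_\nu[T_i]\,\mathrm{KL}(\nu_i,\nu_i')\ \ge\ \mathrm{kl}\big({\Pr}_\nu[E],{\Pr}_{\nu'}[E]\big).$$

Call $\mathrm{Est}(\rho,\beta)$ *accurate* if it is within $\rho$ of the arm's mean. By Hoeffding's inequality, it is accurate with probability at least $1-\beta$, conditionally on the past. For $\rho\le1/2$ it uses at most $\ln(2/\beta)/\rho^2$ pulls.

*Proof of Lemma 2.1.* Let ALG solve strong exploration. We build an adversary in $K$ blocks of length $2W$ and pad the end with zero arms. Let $G_b$ be the event that all outputs in the first $b$ blocks are correct. However the blocks are chosen, $\Pr[G_b]\ge1-\delta\ge1/2$.

Suppose the strategy for the first $b-1$ blocks is fixed. Define an algorithm $\mathrm{ALG}_b$ for streams of length $2W$ as follows.

- It internally samples a run of those blocks, including the arm distributions, conditioned on $G_{b-1}$. It then continues ALG on its own input.
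- It simulates each pull of an arm from an earlier block. For each one it also makes a dummy pull of the arriving arm, so its pull counts equal those of ALG.
- If ALG outputs an arm from an earlier block, it outputs the arriving arm. This can happen only before local time $W$.

From local time $W$ on, the two algorithms have the same windows and the same outputs. There are two cases.

If $\mathrm{ALG}_b$ is not $\delta'$-block-correct, use for block $b$ an adversary that witnesses this. Then $\Pr[G_b]\le(1-\delta')\Pr[G_{b-1}]$.

Otherwise, use an adversary that forces $C$ expected pulls from $\mathrm{ALG}_b$. Then ALG makes at least $C\Pr[G_{b-1}]\ge C/2$ expected pulls in block $b$.

If the first case occurs $u$ times, then $e^{-2\delta}\le1-\delta\le e^{-u\delta'}$, so $u\le K/2$. The remaining blocks contribute at least $KC/4$ expected pulls. ∎

## B The Complete Details for Results in Section 4

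### B.1 The analysis of Theorem 2 and Algorithm 1

Call a run of Locate *accurate* if all its estimates are accurate.

**Lemma B.1.** *Conditionally on $U$ and the past, $\mathrm{Locate}(\beta)$ is accurate with probability at least $1-\beta$. An accurate run on an arm of mean $\mu$ returns $J$ with*
$$\theta_J-\eta\le\mu\le\theta_{J+1}+\eta.$$

*Proof.* The failure probabilities sum to at most $\beta$. The last estimate lies in $[0,1]\subseteq[\theta_0,\theta_{m+1}]$, and hence in $[\theta_J,\theta_{J+1}]$. If the run stops at $\ell=0$, then $\mu$ is within $\eta$ of that estimate. Otherwise, $\mu$ and the estimate lie on the same side of each of $\theta_1,\dots,\theta_m$, so $\mu\in[\theta_J,\theta_{J+1}]$. ∎

**Lemma B.2.** *$\mathrm{Locate}(\beta)$ always makes at most $2\ln(8/\beta)/\eta^2$ pulls. On an arm chosen independently of $U$, it makes at most $8\ln(8/\beta)/(h\eta)$ pulls in expectation.*

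*Proof.* Scale $\ell$ costs at most $\ln(2^{\ell+2}/\beta)/(4^\ell\eta^2)$ pulls, and
$$\sum_{\ell\ge0}2^{-\ell}\ln(2^{\ell+2}/\beta)=2\ln(8/\beta).$$
This gives the first bound.

For the second, generate all of $\hat\mu_L,\dots,\hat\mu_0$ in advance. They are independent of $U$. A scale $\ell<L$ is executed only if $\hat\mu_{\ell+1}+U$ is within $\rho_{\ell+1}$ of a multiple of $w$. Since $h<w$, this has probability at most $2\rho_{\ell+1}/h=4\rho_\ell/h$. The same bound holds for $\ell=L$, because $\rho_L\ge h$. The expected cost is therefore at most
$$\sum_{\ell=0}^{L}\frac{4\rho_\ell}h\cdot\frac{\ln(2^{\ell+2}/\beta)}{\rho_\ell^2}\le\frac{8\ln(8/\beta)}{h\eta}.\qquad∎$$

The next lemma applies to both algorithms. Call an arm *bad for bucket $j$* if its mean is below $\theta_j-3\eta$.

**Lemma B.3.** *Fix a time $t$ and a best arm of its window. Suppose that Locate was accurate on this arm and returned $J$, and that the arm entered bucket $J$ if $J\ge1$. If no bucket holds a bad arm at time $t$, then the output at time $t$ is correct.*

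*Proof.* Let $\mu^*$ be the best mean. By Lemma B.1, $\mu^*\le\theta_J+w+\eta$. If $J=0$, then $\mu^*\le\varepsilon$ and every output is correct.

Otherwise, bucket $J$ holds the best arm or a later one, so it is nonempty at time $t$. The output comes from a bucket $j\ge J$, and its mean is at least
$$\theta_J-3\eta\ge\mu^*-w-4\eta=\mu^*-\varepsilon.\qquad∎$$

*Proof of Theorem 2.* Against either adversary, all $n$ runs of Locate are accurate with probability at least $1-\delta$. In that case Lemmas B.1 and B.3 show that every output is correct. The algorithm stores at most $m$ arms. The pull bounds follow from Lemma B.2 and (2). ∎

### B.2 The analysis of Theorem 3 and Algorithm 2

Regard Locate as check $0$, which always passes. Check $\ell$ is inaccurate with probability at most $\beta_\ell$. Since $c_0=\theta_J-\eta$ and $c_{\ell-1}=c_\ell+2^{1-\ell}\eta$, an arm of mean $\mu$ satisfies the following.

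- **(P1)** If check $\ell\ge0$ is accurate and passes, then $\mu\ge c_\ell>\theta_J-3\eta$.
- **(P2)** If check $\ell\ge1$ is accurate and $\mu\ge c_{\ell-1}$, then it passes.

Hence a rejection at check $\ell$ requires check $\ell-1$ or check $\ell$ to be inaccurate.

**Lemma B.4.** *For each time $t$ and bucket $j$, the last arm admitted to bucket $j$ by time $t$ is bad with probability at most $4\kappa$.*

*Proof.* Condition on $U$ and generate all estimates in advance. Let $Z_i$ be the supremum of the ages $a\ge1$ at which arm $i$ would be admitted to bucket $j$, with $Z_i=0$ if there is none. The variables $Z_i$ are independent.

Let $o_i$ be the index remembered by the bucket after step $i$. Since $\ell(a)$ is nondecreasing, arm $i$ is admitted exactly when $Z_i\ge i-o_{i-1}$. If arm $i$ is bad, (P1) gives
$$\Pr[Z_i\ge a]\le\beta_{\ell(a)}\le\kappa/a^2.$$
In particular, $\Pr[Z_i<a]\ge1/2$. Thus, for a bad arm $i$ and $0\le u<i\le t$,
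$$\begin{aligned}\Pr[o_{i-1}=u,\ o_t=i]&=\Pr[o_{i-1}=u]\,\Pr[Z_i\ge i-u]\prod_{v=i+1}^t\Pr[Z_v<v-i]\\&\le\frac{2\kappa}{(i-u)^2}\,\Pr[o_{i-1}=u]\prod_{v=i}^t\Pr[Z_v<v-u]\\&=\frac{2\kappa}{(i-u)^2}\,\Pr[o_t=u].\end{aligned}$$
Summing over bad $i$ and then over $u$ gives at most $2\kappa\cdot\pi^2/6\le4\kappa$. ∎

*Proof of Theorem 3.* Fix $t$ and a best arm of its window. All checks on this arm are accurate except with probability $\sum_\ell\beta_\ell\le2\beta$, and then it is not rejected. By Lemmas B.3 and B.4, the output is incorrect with probability at most $2\beta+4m\kappa\le\delta$.

By Lemma B.2, the calls to Locate cost $O(n\Phi\log(1/\beta))$ in expectation. Put $s_0=\eta^{-2}\ln(1/\beta)$. Checks $1,\dots,\ell$ together cost $O(8^\ell s_0)$ pulls. We count them separately for rejected and admitted arms.

*Rejected arms.* An arm is rejected at check $\ell$ with probability at most $2\beta_{\ell-1}$. The expected cost per arm is therefore $O\big(s_0\sum_{\ell\ge1}8^\ell\beta_{\ell-1}\big)=O(\beta s_0)=O(s_0/m)$.

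*Admitted arms.* If $a\le m^3$, then $\ell(a)=0$ and there is no extra cost. Suppose $a>m^3$. Since $\beta_\ell\le\kappa e^{1-2^\ell}$, we have $2^{\ell(a)}\le2(1+2\ln a)$. The cost is then
$$O(s_0\ln^3a)=O(s_0a^{1/3})=O(s_0a/m^2).$$
The ages of the admissions to one bucket sum to at most $n$. Over all $m$ buckets, the cost is $O(ns_0/m)$.

Finally, (2) gives $s_0/m=O(\Phi\log(1/\beta))$, and $\log(1/\beta)=O(\log\frac1{\varepsilon\delta})$. ∎

*Proof of Corollary 4.1.* An algorithm with memory $m$ is also an algorithm with memory $m+\lceil100\delta/\varepsilon\rceil$. The latter has redundancy between $100\delta/\varepsilon$ and $103\delta/\varepsilon$, so Theorem 1(a) gives the lower bound.

For the upper bound, run Algorithm 2 with failure probability $\delta/2$ and $m'=m+\lfloor\delta/(2\varepsilon)\rfloor$ buckets. Its redundancy is at least $\max\{1,\delta/(2\varepsilon)\}$, which gives the stated number of pulls.

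To fit in memory $m$, disable a uniformly random set of $m'-m$ buckets. These update their indices but store no arm. Stored arms are never pulled, so all estimates and admissions are unchanged. For a fixed time, the best arm's bucket is disabled with probability at most $(m'-m)/m'\le\delta/2$. If it is not disabled, the proof of Lemma B.3 applies unchanged. ∎

## C The Complete Details for Results in Section 5

We first prove Theorem 4(a). Put
$$k=m+1,\qquad\lambda=\varepsilon-\frac1k,\qquad Q=Q_k,\qquad s=\frac{\ln(1/\delta)}{6400\lambda^2}.$$
Then $k\lambda=r\varepsilon\le1/200$ and $\lambda\le r\varepsilon^2$, so $s\ge\Psi\ln(1/\delta)/6400$.

> **One round of the adversary.** Set $y_1=1$. For $j=1,\dots,k$:
> 1. Present *plateau $j$*, which consists of $4k$ Bernoulli arms of mean $y_j$.
> 2. Call the plateau *cheap* if $j\in Q$ and fewer than $4ks$ pulls were made during its steps.
> 3. Let $g_j=\varepsilon-7\lambda=1/k-6\lambda$ if the plateau is cheap, and $g_j=\varepsilon+\lambda=1/k+2\lambda$ otherwise.
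> 4. Set $y_{j+1}=\max\{0,\ y_j-g_j\}$.

A round has length $4k^2<W$. The adversary plays $\lfloor(n-W)/(4k^2)\rfloor$ rounds, followed by zero arms. The rounds occupy at least $n/4$ steps.

For $j\in Q$, the number $1-g_1-\dots-g_{j-1}$ is within $6k\lambda\le0.03$ of $(k+1-j)/k$. By (1), it is positive and hence equals $y_j$. It follows that $y_j$ and $y_j+8\lambda$ lie in $[0.2,0.8]$, and that $y_{j+1}=y_j-g_j$.

Fix a round, ending at time $\tau$. The deadlines of its arms lie in $(\tau,n]$. Call a plateau *lost* if none of its arms is in $M_\tau$. Every event below is determined by time $\tau$. We may therefore compute its probability under the adversary that presents only zero arms after $\tau$.

**Lemma C.1.** *For each $j$, the probability that plateau $j$ is lost, is not cheap, and has $y_j\ge\varepsilon+\lambda$ is at most $\delta$.*

*Proof.* Consider the deadline of the plateau's first arm. On this event, the best mean in the window is $y_j$, while every accessible arm has mean at most $y_j-\varepsilon-\lambda$. So the output at this fixed time is incorrect. ∎

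**Lemma C.2.** *For each $j\in Q$, the event $F_j$ that plateau $j$ is lost and cheap has probability at most $2\delta^{3/8}$.*

*Proof.* For a stream position $i$ in plateau $j$, let $E_i$ be the event that $F_j$ holds and arm $i$ is pulled at most $4s$ times up to time $\tau$.

On $F_j$, fewer than $k$ arms of the plateau receive more than $4s$ pulls during the plateau. Also, at most $m<k$ of its arms are stored when it ends, and the others are never pulled again. So at least $2k$ of the $4k$ events $E_i$ occur. Hence some fixed $i$ satisfies
$$\Pr[E_i]\ge\Pr[F_j]/2.$$

Let $\Pr'$ refer to the adversary that follows the same rules, except that arm $i$ has mean $y_j+8\lambda$. On $E_i$, every arm accessible at the deadline of arm $i$ has mean at most
$$y_{j+1}=(y_j+8\lambda)-\varepsilon-\lambda.$$
Weak correctness gives $\Pr'[E_i]\le\delta$.

Condition on the history $H$ before plateau $j$. It has the same law under both adversaries, and it determines $y_j$. Generate the rewards of all arms other than $i$ by comparing independent uniform variables with their means. Under both adversaries, $E_i$ is then the same function of these uniform variables, the algorithm's coins, and the first $\lfloor4s\rfloor$ rewards of arm $i$.

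Only those rewards differ in law. Their likelihood ratio $\Lambda$, of the original law to the modified one, satisfies
$$\mathbb E'[\Lambda^2\mid H]=\Big(1+\frac{(8\lambda)^2}{(y_j+8\lambda)(1-y_j-8\lambda)}\Big)^{\lfloor4s\rfloor}\le e^{1600s\lambda^2}=\delta^{-1/4}.$$
By the Cauchy–Schwarz inequality,
$$\Pr[E_i]=\mathbb E'[\Lambda\mathbf 1_{E_i}]\le\big(\delta^{-1/4}\cdot\delta\big)^{1/2}=\delta^{3/8}.\qquad∎$$

*Finalizing the proof of Theorem 4.* (a) Suppose that at least $k/4$ plateaus of the round are cheap. Then
$$\sum_{j=1}^kg_j\le1+2\lambda\cdot\frac{3k}4-6\lambda\cdot\frac k4=1,$$
so $y_j\ge g_j$ for every $j$. Since $k>m$, some plateau is lost, and so one of the events in Lemmas C.1 and C.2 occurs.

Using $\delta\le\varepsilon^4$, $\varepsilon<1/100$ and $k\le1.005/\varepsilon$, the probability of at least $k/4$ cheap plateaus is therefore at most
$$k\big(\delta+2\delta^{3/8}\big)\le k\big(\varepsilon^4+2\varepsilon^{3/2}\big)<1/2.$$
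So with probability at least $1/2$, at least $k/4$ plateaus with index in $Q$ are not cheap. Each of them costs at least $4ks$ pulls. The round thus costs at least $k^2s/2$ expected pulls, which is $s/8$ per step. Summing over the rounds gives at least $ns/32=\Omega(n\Psi\log(1/\delta))$ expected pulls.

(b) Take $\delta'$ as in Lemma 2.1. Since $n\ge W^3$ and $W\ge5/\varepsilon^2$,
$$\delta'\le8W/n\le8/W^2\le\varepsilon^4.$$
The proof of (a) uses correctness only at deadlines. On streams of length $2W$, these lie in $[W,2W]$. So every $\delta'$-block-correct algorithm makes $\Omega(W\Psi\log(1/\delta'))$ expected pulls against some adaptive adversary. Lemma 2.1 gives a total of $\Omega(n\Psi\log(1/\delta'))$. Since $W\le n^{1/3}$, this is $\Omega(n\Psi\log(n/\delta))$. ∎
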